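# Exponentially small pattern probabilities in triangular and corner-sharing lattices of weakly pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pattern selection in connected regular networks of $n$ identical oscillators with bidirectional inhibitory pulses. The coupling strength is at most a small constant times $n^{-4}$. For the linear phase response curve we prove that almost every initial condition leads to a phase-locked pattern, and we bound the total number of times that an oscillator overtakes a neighbor. On the periodic triangular lattice, too few overtakings are available to order a random initial state. Every pattern is selected with probability at most $2e^{-cn}$, and the selected pattern typically has a positive density of domain walls and remembers the initial firing order. The exponential bound also holds on the kagome and pyrochlore lattices and their analogues in every dimension $d\ge2$. On square and hypercubic lattices we prove it, in particular for the chessboard, for an explicit class of nonlinear monotone response curves. The linear curve on these last lattices remains open.

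## I. Introduction

Populations of oscillators that interact through brief pulses are a standard description of pacemaker cells and spiking neurons [1]. When the pulses are inhibitory and the connections are local, many stable spatio-temporal patterns coexist [2,3]. Stability alone does not say which of them will be observed. For that one needs the volumes of their basins of attraction, that is, their probabilities of being selected from random initial phases.

Guardiola and Díaz-Guilera [4] studied this question for a unidirectional ring with a linear phase response curve (PRC). They argued that at weak coupling the probability of a pattern is the fraction of firing orders associated with it, which is given by the Eulerian numbers. In a ring of $n$ oscillators, about $\sqrt n$ patterns then carry nearly all the probability, and all of them locally resemble a chessboard. Simulations on the square lattice had also favored the chessboard [2]. They therefore suggested that the ring captures the behavior of lattices of higher dimension, and left that problem open.

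Later analytical work on basin volumes has concentrated on rings, following the Gaussian law proposed by Wiley, Strogatz and Girvan [5,6]. The closest rigorous result is due to Groisman [7]. He treats a ring of phase oscillators with an odd, increasing coupling function, a class that contains the averaged form of the bidirectional model below. His proof rests on conservation of the winding number. In two dimensions, frozen domains and metastable states have been found numerically for repulsive sinusoidal coupling on the triangular and kagome lattices [8,9].

Our aim is to prove bounds on selection probabilities in two and more dimensions, directly for the pulse dynamics. The difficulty is that winding numbers are no longer conserved. Oscillators overtake their neighbors, and a long cascade of such events could in principle carry most initial states to a few ordered patterns. We construct a function that drops by at least one unit per overtaking, up to small errors. Its mean initial value can be computed exactly, and on the lattices named in the abstract it is too small to pay for reaching any prescribed pattern. Throughout, the coupling satisfies $|\varepsilon|\le \mathrm{const}\cdot n^{-4}$. This includes the limit $\varepsilon\to0$ at fixed size considered in [4].

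Counting irreversible events by the energy they consume is an idea familiar from zero-temperature Ising dynamics [10]. Here the energy hardly changes at an overtaking, so it must be combined with the spread of the instantaneous periods.

Section II defines the model and the notation. Section III proves the bound on overtakings and the convergence to a pattern. Section IV applies them to pattern selection, and Section V states what remains open.

## II. The model

The oscillators occupy the $n$ sites of a connected simple graph in which every site has $k$ neighbors. We write $E$ for the set of links and $i\sim j$ for neighbors. Each phase grows as $d\phi_i/dt=1$ until it reaches the threshold, where the oscillator fires:

$$
\phi_i=1\ \Longrightarrow\ \begin{cases}\phi_i\to0,\\ \phi_j\to\phi_j+\varepsilon Z(\phi_j)&\text{for all } j\sim i.\end{cases}\tag{1}
$$

The coupling is inhibitory, and we put

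$$\eta=-\varepsilon>0,\qquad \beta=n^4\eta .$$

The *linear PRC* of [4] is $Z(\phi)=\phi$. More generally, we call $Z$ *admissible* if, for some constants $0<\kappa\le1\le K$,

$$
Z(0)=0,\qquad Z(s)+Z(1-s)=1,\qquad \kappa\le\frac{Z(s)-Z(s')}{s-s'}\le K .\tag{2}
$$

Setting $Z(s)=s$ outside $[0,1]$ preserves these properties. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $k,\kappa,K$. We take $\beta$ small in terms of these three numbers.

Simultaneous firings can be ignored. The scheduled firing times $b_i=t+1-\phi_i$ are constant between firings. A firing of $i$ acts on them by $b_i\to b_i+1$ and $b_j\to b_j+\eta Z(b_i+1-b_j)$ for $j\sim i$. For $\eta K<1$ this is a bi-Lipschitz bijection of $\mathbb R^n$. The preimages of the hyperplanes $b_i=b_j$ under all finite compositions of these maps form a null set, which we discard.

We assign to each oscillator a fictitious firing, without a pulse, at time $-\phi_i(0)$. A *lap* of an oscillator is the interval between two of its consecutive firings. Its length is

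$$1+\eta w,\qquad 0\le w\le2k,\tag{3}$$

where $w$ is the sum of $Z(\phi)$ over the pulses received during the lap. The bound on $w$ holds because laps have length at least one, so each neighbor sends at most two pulses in an open interval of length two.

We say that $j$ *overtakes* its neighbor $i$ at time $r'$ if a lap $(r,r')$ of $j$ contains no firing of $i$. It then lies inside a lap $(s,s')$ of $i$, and by (3)

$$s<r<r'<s',\qquad r-s\le2k\eta,\qquad s'-r'\le 2k\eta .\tag{4}$$

We denote by $S(a,b]$ the number of overtakings at times in $(a,b]$, and by $S$ their number over all time.

Let $\tau_i(t)$ be the last firing time of $i$ up to and including $t$. We describe the state by the lags

$$g_{ij}=\tau_j-\tau_i+\mathbf 1[\tau_j<\tau_i],\qquad i\sim j .\tag{5}$$

They satisfy $g_{ij}+g_{ji}=1$ and $-2k\eta\le g_{ij}\le1+2k\eta$. At $t=0$, the lag $g_{ij}$ is the fractional part of $\phi_i-\phi_j$. When $i$ completes a lap of length $1+\eta w$,

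$$g_{ij}\ \to\ g_{ij}-\eta w-\mathbf 1[i\text{ overtakes }j].\tag{6}$$

In an overtaking, $g_{ij}$ jumps from $1+O(\eta)$ to $O(\eta)$.

The *winding number* of an oriented closed path is the sum of $g_{ij}$ over its steps $i\to j$. By (5) it is the number of steps with $\tau_j<\tau_i$, and it plays the role of the pattern index $m$ of [4]. By (6) it changes only at overtakings on the path, by $\pm1$ for each.

For example, a triangle has winding number 1 or 2, according to the cyclic order in which its oscillators fire. A square has winding number 1, 2 or 3, and these values correspond to 1, 4 and 1 of its six cyclic orders.

## III. Pattern properties

Put $f=Z-\frac12$ and $F(s)=\int_{1/2}^sf$, so that $F\ge0$ and $F(s)=F(1-s)$. Let $\lambda\le 2k$ be an upper bound for the eigenvalues of the graph Laplacian, and let $\Lambda=K\lambda$. We define

$$
H=\sum_{\{i,j\}\in E}F(g_{ij}),\qquad v_i=\sum_{j\sim i}f(g_{ij}),\qquad \Phi=\Lambda H-\tfrac12|v|^2 .\tag{7}
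$$

Note that $\sum_iv_i=0$ and $|\Phi|\le Cn$.

The averaged dynamics explains this choice. It is the gradient flow of $H$, and $v_i$ measures how slow oscillator $i$ is. Between overtakings $\Phi$, a combination familiar from the analysis of gradient descent [11], does not increase. At an overtaking $H$ is continuous, while the slower of the two oscillators becomes slower by one unit and the faster one becomes faster by one unit. Hence $\frac12|v|^2$ grows by at least one. We shall prove this for the pulse dynamics, including when many neighbors overtake each other within one lap.

Two more quantities enter the statement. Let $B$ be the number of links whose initial phases are within $\sqrt\eta$ of each other on the circle. If $S$ is finite, let

$$H_*=\min_{\theta\in\mathbb R^n}\sum_{\{i,j\}\in E}F(g_{ij}+\theta_i-\theta_j),\tag{8}$$

with $g$ taken at any time after the last overtaking.

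**Theorem 1.** *Let $Z$ be admissible. There are $\beta_0,C>0$, depending only on $k,\kappa,K$, such that for $\beta\le\beta_0$ and almost every initial condition the following hold.*

*(a) The number of overtakings is finite, and*

$$S+\Lambda H_*\le\Phi(0)+CB+C\sqrt\beta\,n .\tag{9}$$

*(b) There are a period $T$ and numbers $t_i^*$ such that the $l$-th firing time of oscillator $i$ is $t_i^*+lT+o(1)$ as $l\to\infty$.*

We call the limiting firing sequence, up to a shift of time, the *selected pattern*. A pulse leaves its receiver with phase at most $1-\eta$, so neighbors always fire at least $\eta$ apart. The pattern therefore determines all the final winding numbers.

The proof uses three elementary facts.

*First*, for a lap $(s,s')$ of $i$ with $s\ge0$,

$$w=\tfrac k2+v_i(s')+O(\eta).\tag{10}$$

It suffices to check that each neighbor $j$ contributes $Z(g_{ij}(s'))+O(\eta)$ to $w$. If $j$ fires once, at time $r$, both the phase at reception and $g_{ij}(s')$ equal $r-s+O(\eta)$. If $j$ fires twice, this applies to the second pulse, and the first contributes $O(\eta)$ by (4). If $j$ does not fire, it is overtaken at $s'$ and $g_{ij}(s')=O(\eta)$.

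*Second*, by (6), during any time interval of length at most two,

$$\Delta v_i=\#\{\text{overtakings suffered by }i\}-\#\{\text{overtakings made by }i\}+O(\eta).\tag{11}$$

*Third*, suppose that an oscillator fires at time $t$ and has received pulses at times $t_1>\dots>t_p$, all in $[t-2k\eta,t)$. Its phase at each of these pulses was at least $1-2k\eta$, so each delayed it by at least $\eta(1-C\eta)$. Its phase just before $t_l$ was at most 1, so $t-t_l\ge l\eta(1-C\eta)$. Hence

$$\sum_{l=1}^p(t-t_l)\ \ge\ \eta\,(1-C\eta)\,\frac{p(p+1)}2 .\tag{12}$$

**Lemma 1.** *Let $0\le a<b$, and let $S_\partial$ count the overtakings in $(a,b]$ that lie outside $(a+2,b-2]$. Then*

$$\Phi(b)-\Phi(a)\le-S(a,b]+CS_\partial+Cn\eta\,(b-a+1).$$

*Proof.* There are at most $n(b-a+1)$ firings in $(a,b]$. Each changes $H$ by $O(\eta)$, by (6) and $F(0)=F(1)$. It remains to bound the increase of $\frac12|v|^2$ from below. With $u_i=v_i+k/2$, this is also the increase of $\frac12|u|^2$.

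Call an overtaking *inner* if it occurs in $(a+2,b-2]$. Both of its laps in (4) then lie in $(a,b)$. Consider a lap $(s,s')$ of an oscillator $i$ with $a<s<s'\le b$. During $(s,s']$, let $i$ suffer $p$ inner overtakings, make $q$ inner overtakings, and take part in $z$ other ones. By (10) and (11),

$$\tfrac12u_i(s')^2-\tfrac12u_i(s)^2=w(p-q)-\tfrac12(p-q)^2+O(\eta+z).$$

The incomplete laps at the two ends of $(a,b]$ involve no inner overtaking, so they contribute only errors of the same form. Summing over oscillators and laps gives

$$
\Delta\left(\tfrac12|v|^2\right)=\sum_{\rm laps}\left[w(p-q)-\tfrac12(p-q)^2\right]+O\big(S_\partial+n\eta(b-a+1)\big).\tag{13}
$$

Each inner overtaking enters $\eta\sum w(p-q)$ as the difference between the lengths of its two laps. In the notation of (4),

$$\eta\sum_{\rm laps}w(p-q)=\sum_{\rm inner}\big[(s'-r')+(r-s)\big].$$

We group the terms $s'-r'$ by the lap of the overtaken oscillator. It receives pulses at the $p$ times $r'$ just before firing at $s'$, so (12) applies.

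We group the terms $r-s$ by the lap of the overtaking oscillator. It received pulses at the $q$ times $s$ just before firing at $r$. These are real pulses because $s>a\ge0$, so (12) applies again.

Up to $O(\eta)$ per lap, the sum in (13) is therefore at least

$$
\sum_{\rm laps}\left[\frac{p(p+1)}2+\frac{q(q+1)}2-\frac{(p-q)^2}2\right]=\sum_{\rm laps}\left[\frac{p+q}2+pq\right]\ge S(a,b]-S_\partial .\qquad\square
$$

The error in Lemma 1 grows with the length of the interval. For long intervals without overtakings we need an estimate that does not.

**Lemma 2.** *If $S(a,b]=0$, then $\Phi(b)-\Phi(a)\le C\sqrt\beta$. If there is no overtaking after $a$, then $\Phi(t)\ge\Lambda H_*-C\sqrt\beta$ for all large $t$.*

*Proof.* Let

$$h(\theta)=\sum_{\{i,j\}\in E}F\big(g_{ij}(a)+\theta_i-\theta_j\big),\qquad \Psi=\Lambda h-\tfrac12|\nabla h|^2 .$$

Let $\theta_i(t)$ be the sum of $-\eta w$ over the laps that $i$ completes in $(a,t]$. By (6), $v(t)=\nabla h(\theta(t))$ and $\Phi(t)=\Psi(\theta(t))$ for $a\le t\le b$.

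For any $\theta,\theta'$ we have $\nabla h(\theta')-\nabla h(\theta)=A(\theta'-\theta)$, where $A$ is a graph Laplacian with weights in $[\kappa,K]$. On vectors of zero sum,

$$\alpha\le A\le\Lambda,\qquad \alpha=\kappa/n^2 .$$

For the lower bound, a unit vector of zero sum has two entries differing by at least $n^{-1/2}$. Apply the Cauchy–Schwarz inequality along a path joining them.

Let $N$ be the smallest number of firings made by an oscillator in $(a,b]$. For $l\le N$, let $\theta_i^l$ be the value of $\theta_i$ after the $l$-th firing of $i$ in this interval, and put $v^l=\nabla h(\theta^l)$.

Neighbors fire alternately. So the lags at $\theta^l$ are values taken by the actual lags, and $|v^l|\le C\sqrt n$. Also, no oscillator fires more than $N+n$ times. Hence

$$\Phi(b)=\Psi(\theta^N)+O(n^2\eta).$$

This settles the case $N=0$. For $N\geq1$ we also have $\Psi(\theta^1)=\Phi(a)+O(n\eta)$.

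When $i$ fires for the $(l+1)$-th time, each of its neighbors has fired $l$ or $l+1$ times. Thus (10) gives, for $1\le l<N$,

$$\theta^{l+1}-\theta^l=-\tfrac12\eta k\,\mathbf 1+\Delta,\qquad \Delta=-\eta v^l+e,\qquad |e|\le C\sqrt n\,\eta^2 .$$

The constant vector does not affect $h$, and $v^{l+1}=v^l+A\Delta$. It follows that

$$
\begin{aligned}
h(\theta^{l+1})-h(\theta^l)&\le\langle v^l,\Delta\rangle+\tfrac\Lambda2|\Delta|^2\le-\eta|v^l|^2+Cn\eta^2,\\
\tfrac12|v^{l+1}|^2-\tfrac12|v^l|^2&\ge\langle v^l,A\Delta\rangle\ge-\eta\Lambda|v^l|^2-Cn\eta^2,\\
|v^{l+1}|&\le(1-\alpha\eta)|v^l|+C\sqrt n\,\eta^2 .
\end{aligned}
$$

By the first two lines, $\Psi$ increases by at most $Cn\eta^2$ per step. Up to step $l_0=1+\lceil(\alpha\eta)^{-1}\ln(1/\eta)\rceil$, its total increase is at most $Cn^3\eta\ln(1/\eta)$.

By the third line, $|v^l|\le C\sqrt n\,\eta/\alpha$ for $l\ge l_0$. Strong convexity gives $0\le h-\min h\le|\nabla h|^2/(2\alpha)$. Therefore

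$$|\Psi(\theta^l)-\Lambda\min h|\le Cn^7\eta^2\qquad(l_0\le l\le N).$$

Since $\eta\ln(1/\eta)\le C\eta^{3/4}$ and $\eta=\beta n^{-4}$, all these errors are at most $C\sqrt\beta$. Both claims follow. $\square$

*Proof of Theorem 1(a).* Let $U$ be the union of the intervals $[t-3,t+3]\cap[0,\infty)$ over all overtaking times $t$.

Suppose that $U$ has an unbounded component $[a,\infty)$. Then $b-a\le6S(a,b]+3$ for all $b>a$. Since $S_\partial\le Cn$ and $|\Phi|\le Cn$, Lemma 1 gives $(1-Cn\eta)S(a,b]\le Cn$. These two inequalities are incompatible as $b\to\infty$.

Each component is therefore a bounded interval $[a,b]$, with $b-a+1\le7S(a,b]$. It has $S_\partial=0$ unless $a=0$, in which case $S_\partial=S(0,2]$.

Apply Lemma 1 on the components and Lemma 2 between them. Every component contains an overtaking, to which we charge the error from the gap that follows it. For $t\notin U$ we obtain

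$$(1-C\sqrt\beta)\,S(0,t]\le\Phi(0)-\Phi(t)+CS(0,2]+C\sqrt\beta .$$

Thus $S\le Cn$. Letting $t\to\infty$ and using the second claim of Lemma 2 gives (9), with $S(0,2]$ in place of $B$.

Finally, up to time 2 each lag moves by $O(\eta)$ modulo 1, and an overtaking requires a lag within $O(\eta)$ of an integer. Only links counted in $B$ can carry such an early overtaking, and each carries at most four. Hence $S(0,2]\le4B$. $\square$

Once the firing order has stopped changing, convergence follows from a positivity argument of the kind used in [12,13].

*Proof of Theorem 1(b).* Let $t_i^l$ be the $l$-th firing time of $i$ after a time beyond which there are no overtakings. The lap $(t_i^l,t_i^{l+1})$ contains exactly one pulse from each neighbor $j$. It arrives at $t_j^{l+1}$ if $t_j^1<t_i^1$, and at $t_j^l$ otherwise.

To obtain $t_i^{l+1}$, start from $x=t_i^l$, apply $x\to x+\eta Z(r-x)$ for each pulse time $r$ in increasing order, and add 1. This defines a continuous function of $k+1$ real arguments that commutes with common shifts. It increases in each argument with slope at least $\rho=\kappa\eta(1-K\eta)^k$.

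Evaluating these functions in the order of the times $t_i^1$ gives a return map $t^{l+1}=R(t^l)$ on $\mathbb R^n$. It preserves the componentwise order and commutes with common shifts. If $y'\ge y$, then

$$R_i(y')-R_i(y)\ge\rho^2(y_j'-y_j)\qquad\text{for } j=i \text{ or } j\sim i.$$

Suppose that $\min(y'-y)=0$ and $\max(y'-y)=M$. By connectedness, all components of $R^n(y')-R^n(y)$ lie in $[\rho^{2n}M,M]$. Thus $R^n$ is a strict contraction modulo common shifts, in the norm $\max-\min$.

Consequently there is a vector $y^*$, unique up to a shift, with $R(y^*)=y^*+T\mathbf 1$ for some $T$. The largest component of $t^l-y^*-lT\mathbf 1$ does not increase, the smallest does not decrease, and their difference tends to zero. This proves (b). $\square$

The map $R$ depends only on which end of each link fires first. Hence at most $2^{|E|}$ different patterns can be selected.

## IV. Pattern selection

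We now take the initial phases independent and uniform on $[0,1)$. Let $p_{\max}$ be the largest selection probability of a pattern.

We use McDiarmid's inequality [14]. If changing one of $n$ independent variables changes a function $Y$ of them by at most $b$, then each of the events $Y\ge\langle Y\rangle+x$ and $Y\le\langle Y\rangle-x$ has probability at most $\exp(-2x^2/nb^2)$, for $x>0$.

Given $\phi_i$, the initial lags $g_{ij}$ with $j\sim i$ are independent and uniform. Since $\int_0^1f=0$,

$$\langle\Phi(0)\rangle=\sigma|E|,\qquad \sigma=\Lambda\int_0^1F-\int_0^1f^2 .\tag{14}$$

For the linear PRC, $\sigma=(\lambda-2)/24$.

Moreover $\langle B\rangle=2\sqrt\eta\,|E|$, and changing one phase changes $\Phi(0)$ and $B$ by $O(1)$. Theorem 1 therefore has the following consequence. For each $\gamma>0$ there are $\beta_1,c>0$, depending only on $\gamma,k,\kappa,K$, such that for $\beta\le\beta_1$

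$$S+\Lambda H_*\le(\sigma+\gamma)|E|\quad\text{with probability at least }1-e^{-cn}.\tag{15}$$

We compare this bound with the number of overtakings needed to reach a prescribed pattern.

Consider first the periodic $L\times L$ triangular lattice with $L\ge4$. It has $n=L^2$ sites, $3n$ links and $2n$ faces, which we orient counterclockwise. In the ordered pattern, where three sublattices fire in turn, adjacent faces have different winding numbers. We call a link a *wall* if its two faces have the same winding number.

**Theorem 2.** *There are absolute constants $\beta_1,c>0$ such that on this lattice, with the linear PRC and $0<-\varepsilon\le\beta_1n^{-4}$, the following hold.*

*(a) Every assignment of winding numbers to the faces is the final one with probability at most $2e^{-cn}$. In particular,*

$$2^{-3n}\le p_{\max}\le2e^{-cn}.$$

*(b) With probability at least $1-5e^{-cn}$, the selected pattern has at least $cn$ walls, and a fraction at least $\frac12+c$ of the faces end with their initial winding number.*

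*Proof.* The upward triangles partition the links, and each site belongs to three of them. The Laplacian of one triangle has norm 3. We may therefore take $\lambda=9$, which gives $\sigma|E|=7n/8$.

Next we bound $H_*$. Put $J_{ij}=g_{ij}+\theta_i-\theta_j-\frac12$ in (8), so that $J_{ji}=-J_{ij}$. Around a face with final winding number $m$, the three values of $J$ add up to $\chi/2$, where $\chi=2m-3=\pm1$. Therefore

$$\sum_{\rm face}J^2=\frac1{12}+\sum_{\rm face}\left(J-\frac\chi6\right)^2 .$$

Summing the left side over all faces gives four times the energy. The two faces of a wall have the same $\chi$ and traverse it in opposite directions. A wall thus contributes $(J-\chi/6)^2+(J+\chi/6)^2\ge1/18$ to the right side. If the selected pattern has $W$ walls, we get $H_*\ge n/24+W/72$. By (15),

$$S+\frac W8\le\frac n2+3\gamma n\quad\text{with probability at least }1-e^{-cn}.\tag{16}$$

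Now fix an assignment $m^*$ of winding numbers. Let $D$ be the set of faces whose initial winding number differs from $m^*$. Let $D_0\subset D$ consist of those faces with no adjacent face in $D$. We claim that if the final assignment is $m^*$, then

$$S\ge Y:=\tfrac12\big(|D|+|D_0|\big).\tag{17}$$

Consider the links that carry an odd number of overtakings. In the dual lattice they form a subgraph whose vertices of odd degree are exactly the faces in $D$. Such a subgraph contains $|D|/2$ edge-disjoint paths joining the faces of $D$ in pairs. Every path has length at least one, and a path with an end in $D_0$ has length at least two. This proves (17).

Each face belongs to $D$ with probability $1/2$. A face and its three neighbors involve six distinct sites, which have $5!=120$ equally likely cyclic orders. Any four winding numbers for these faces are realized by some order: first order the central triangle, then place each outer site on the required arc between the two sites of the shared link. Each face therefore belongs to $D_0$ with probability at least $1/120$, and

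$$\langle Y\rangle\ge\frac n2+\frac n{120}.$$

Changing one phase changes $Y$ by a bounded amount. Hence $Y>n/2+n/400$ except with probability $e^{-cn}$, uniformly in $m^*$.

Take $3\gamma=1/400$ in (16). Outside the two exceptional events, (16) contradicts (17), so the final assignment cannot be $m^*$. This proves the upper bounds in (a), with some constant $c_0$. The lower bound follows from the count of patterns at the end of Section III.

For (b), an assignment is determined by its walls and the winding number of one face. For a small absolute constant $\delta>0$, the number of assignments with fewer than $\delta n$ walls is at most

$$2\sum_{j<\delta n}\binom{3n}{j}\le2e^{c_0n/2}.$$

By (a), $W\ge\delta n$ except with probability $4e^{-c_0n/2}$.

Apply (16) again with $\gamma=\delta/48$, decreasing $\beta_1$ if necessary. Each overtaking affects two faces. So at most $2S\le(1-\delta/8)n$ of the $2n$ faces end with a changed winding number. $\square$

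The order of magnitude of (16) is correct, so Theorem 2 does not come from a hidden conservation law. To see this, fix a link $ij$ and a small $\delta>0$, and prescribe the following initial lags:

- $g_{ij}\in(1-\delta,1)$;
- $g_{il}\in(0.4,0.6)$ for the two common neighbors $l$;
- $g_{il}\in(0.1,0.2)$ for the three remaining neighbors of $i$;
- $g_{jl}\in(0.8,0.9)$ for the three remaining neighbors of $j$.

This event has a fixed positive probability. Suppose that the link $ij$ carries no overtaking during $2\delta/\eta$ laps. Then these lags move by $O(\delta)$, and $v_j-v_i\ge0.7$ throughout. By (6) and (10), $g_{ij}$ gains at least $0.6\eta$ in each lap after the first, and so exceeds its upper bound $1+2k\eta$. The link must therefore carry an overtaking, and $\langle S\rangle\ge cn$.

The argument extends to other dimensions. Call a connected network *corner-sharing* if its links are partitioned into complete subgraphs of $\nu\ge3$ sites, called cells, and each site belongs to exactly two cells. The periodic kagome and pyrochlore lattices are examples, with $\nu=3$ and $\nu=4$. The line graph of the periodic $d$-dimensional cubic lattice is an example with $\nu=2d$, for every $d\ge2$.

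**Theorem 3.** *Fix $\nu\ge3$ and $0<\delta\le1/10$. There are $\beta_1,c>0$ such that every corner-sharing network with cells of size $\nu$, the linear PRC and $0<-\varepsilon\le\beta_1n^{-4}$ satisfies $p_{\max}\le2e^{-cn}$. With probability at least $1-e^{-cn}$, a fraction at least $\frac34-\delta$ of the triangles contained in cells end with their initial winding number.*

*Proof.* The Laplacian of one cell has norm $\nu$. We may therefore take $\lambda=2\nu$, so $\sigma=(\nu-1)/12$. For antisymmetric $J$ on one cell, expanding the squares gives

$$\nu\sum_{\{i,j\}}J_{ij}^2=\sum_{\{i,j,l\}}(J_{ij}+J_{jl}+J_{li})^2+\sum_i\Big(\sum_jJ_{ij}\Big)^2 .$$

With $J$ as in the previous proof, each triangle contributes $1/4$. A cell thus has energy at least $\binom\nu3/(8\nu)$, and $\Lambda H_*\ge(\nu-2)|E|/12$. By (15), $S\le(\frac1{12}+\gamma)|E|$ except with probability $e^{-cn}$.

The cells contain $Q=(\nu-2)|E|/3$ triangles, and each overtaking affects $\nu-2$ of them. At most $(\frac14+3\gamma)Q$ triangles therefore end with a changed winding number. Taking $3\gamma=\delta$ gives the second claim.

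For a fixed pattern, the number of triangles that initially disagree with it has mean $Q/2$. By McDiarmid's inequality it exceeds $(\frac14+\delta)Q$ except with probability $e^{-cn}$. This gives the first claim. $\square$

We turn finally to the chessboard. In this pattern the two sublattices of a hypercubic lattice of even side fire alternately, and every elementary square has winding number 2.

**Theorem 4.** *Fix $d\ge2$ and an admissible $Z$ satisfying*

$$\sigma_d:=4dK\int_0^1F-\int_0^1f^2<\frac1{12},\tag{18}$$

*and let $0<\delta<\frac13-4\sigma_d$. There are $\beta_1,c>0$ such that the following holds on the periodic $d$-dimensional cubic lattice of side $L\ge4$, for $0<-\varepsilon\le\beta_1n^{-4}$. Given any pattern, with probability at least $1-2e^{-cn}$ the selected pattern differs from it in the winding numbers of a fraction at least $\delta$ of the elementary squares. In particular, the chessboard is selected with probability at most $2e^{-cn}$.*

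*Proof.* Take $\lambda=4d$ and use $H_*\ge0$ in (15). There are $Q=(d-1)|E|/2$ squares, and each overtaking affects $2(d-1)$ of them. So at most $4(\sigma_d+\gamma)Q$ winding numbers change, except with probability $e^{-cn}$.

An initial winding number takes any given value with probability at most $4/6$. Hence at least $(\frac13-\gamma)Q$ squares initially disagree with the given pattern, except with probability $e^{-cn}$. It remains to choose $5\gamma=\frac13-4\sigma_d-\delta$. $\square$

For an explicit example, let $Z_0$ rise from 0 to $\frac12$ with slope $K$, stay at $\frac12$, and rise to 1 with slope $K$ at the end of the cycle. Then $\int F=1/(24K^2)$ and $\int f^2=1/(12K)$, so

$$\sigma_d=\frac{2d-1}{12K}.$$

For $K>2d-1$ and small $\kappa>0$, the curve $Z(\phi)=(1-\kappa)Z_0(\phi)+\kappa\phi$ is admissible and satisfies (18). On the square lattice any $K>3$ suffices. The linear PRC corresponds to $K=1$ and is not covered.

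## V. Conclusions

At weak coupling, inhibitory pulses can rearrange the firing order only a limited number of times, and the limit can be read from the initial phases. This forces phase locking on every connected regular network with an admissible PRC.

It also shows that the picture obtained on the ring does not carry over to all lattices of higher dimension. With the linear PRC on the triangular and corner-sharing lattices, exponentially many patterns are needed to account for any fixed share of the initial conditions. The entropy of the selected pattern is therefore proportional to $n$, whereas it is of order $\ln n$ on the ring. The constants we obtain are small, so these are statements about large lattices and do not conflict with simulations of small ones.

Two questions remain open. The first is the square lattice with the linear PRC. There our bound allows $1/4$ of an overtaking per link, while our argument shows only that $1/12$ is needed to reach the chessboard. Theorem 4 does show that monotonicity of the PRC is not enough to make the chessboard typical. The second is the limit $n\to\infty$ at fixed coupling, where the errors in Lemma 2 are no longer controlled.
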